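# Negative Transfer via the PAC-Optimal Hyper-Posterior: From a Counterexample to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-optimal hyper-posterior (PACOH) of Rothfuss et al. (2023) minimizes a bound on the transfer error, and its bound is never worse than that of per-task learning. We ask how much of this optimality carries over to the error itself. We construct noiseless binary classification environments in which the hyper-prior puts almost all its mass on the true prior, per-task learning has error close to $0$, and the PACOH raises the error to almost $1/2$. The cause is class balancing. With $m$ samples per task, it suffices that balancing changes the input density by a factor $1\pm O(m^{-1/2})$, and this scale is optimal. We then prove an upper bound. If some learner reaches vanishing error from $k$ samples, and one input carries $\kappa$ nats about its task, the tuned PACOH has asymptotic error at most $1-\exp(-\kappa k/(m-k))$. Our constructions match this within a factor $1.39$ and locate the threshold exactly: with $q$ classes, the PACOH can remain at chance level if and only if $m/k\le 1+\kappa/\log q$.

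**Keywords:** Meta-Learning, PAC-Bayes, Negative Transfer, Marginal Likelihood, Lower Bounds

## 1. Introduction

Meta-learning uses earlier tasks to choose the inductive bias for a new one (Baxter, 2000). At the very least, it should not do much worse than ignoring those tasks. When it does, one speaks of *negative transfer*. A common explanation is that the meta-learner has seen too few tasks and has overfitted to them.

PAC-Bayesian meta-learning controls this overfitting by minimizing a generalization bound (Pentina and Lampert, 2014; Amit and Meir, 2018). Rothfuss et al. (2021, 2023) found the minimizer of such a bound in closed form. Their *PACOH* reweights priors by tempered marginal likelihoods and needs no bi-level optimization. They also prove that its bound improves on the bound for per-task learning by an amount $\Delta\ge0$. They caution that this compares two upper bounds, but argue that $\Delta$ should track the actual improvement.

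We determine how far this comparison extends from bounds to errors. First, we show that *the PACOH can replace an almost perfect prior by a useless one*, even with unlimited tasks. Our example is elementary. Each task asks for one attribute of the input, and its samples are drawn with equal class frequencies, as is common in few-shot benchmarks. In this environment, every prior whose marginal likelihood is as good as that of blind guessing also predicts about as badly as blind guessing.

Second, we identify the quantity that governs the failure. It is the information $\kappa$ that an unlabeled input carries about its task. We prove an oracle inequality that compares the PACOH with the *actual error of an arbitrary learner*, at a price proportional to $\kappa$. Together, the two results give a threshold with an exact constant.

In a case study with 100 tasks of 100 samples each, meta-learning provably increases the error from below $0.9\%$ to above $49.9\%$.

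## 2. Related work

We first review guarantees for meta-learning, then the closest results in learning theory and Bayesian model selection.

### 2.1 Meta-Learning

Sharper PAC-Bayesian meta-learning bounds are due to Guan and Lu (2022), Rezazadeh (2022), and Zakerinia and Lampert (2025). Closest to our upper bound, Riou et al. (2023) prove oracle inequalities for a meta-level Gibbs distribution, with fast rates in the number of tasks. All these results retain the full within-task KL complexity. They can therefore stay far from zero when tasks are learned only after a constant fraction of the $m$ samples. Our inequality subtracts the label entropy of those first samples.

Hanneke and Xu (2026) study limits of adaptation that bind every multitask algorithm. Our environments are instead easy for a prior that the meta-learner already holds.

### 2.2 Learning Theory

Accurate learners sometimes need large KL complexity (Bassily et al., 2018; Livni and Moran, 2020; Feldman et al., 2025). In particular, Livni and Moran show that PAC-Bayesian bounds can be vacuous for threshold functions. These are the closest precedents for our lower bound. We show that optimizing the bound over priors makes the *learner* fail, already for nearly identical input distributions, and we find the exact threshold. Our use of Bessel's inequality is borrowed from statistical-query lower bounds (Blum et al., 1994).

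Haussler et al. (1994) bound the error of the Gibbs learner by the entropy of the next label, for inputs that are independent of the target. Our upper bound covers learned priors and task-dependent inputs. Its proof uses the exponential-moment method of Zhang (2006) and Catoni (2007), and the sample splitting behind data-dependent priors (Parrado-Hernández et al., 2012).

### 2.3 Connections to Bayesian model selection

The marginal likelihood scores the whole learning curve, so it can disagree with the final test error (Fong and Holmes, 2020; Lotfi et al., 2022). Label-dependent sampling is a classical source of bias in conditional likelihoods (Manski and Lerman, 1977). Bayesian and PAC-Bayesian classifiers can also be inconsistent on a single noisy task under an unfavorable prior (Grünwald and Langford, 2007; Zhu et al., 2026). Our example has no label noise, and the failure persists when all priors are available.

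## 3. Background: PAC-Bayesian Meta-Learning

We specialize the framework of Rothfuss et al. (2023) to classification. Logarithms are natural.

### 3.1 Preliminaries and Notation

Let $\mathcal X$ be finite and $\mathcal Y=\{1,\dots,q\}$ with $q\ge2$. A hypothesis $h\in\mathcal H$ assigns label probabilities $h(y|x)$. Its error on a task $\mathcal D$ is $\mathcal L(h,\mathcal D)=1-\mathbb E_{\mathcal D}\,h(y|x)$.

An environment $\mathcal T$ is a finitely supported distribution over tasks. A dataset $S=(x_j,y_j)_{j\le m}$ is obtained by drawing $\mathcal D\sim\mathcal T$ and then $S\sim\mathcal D^m$. We call
$$\kappa:=I(\mathcal D;x_1)$$
the *input information*. It is zero exactly when all tasks share one input distribution. The environment is *noiseless* if each task is labeled by a deterministic $c_{\mathcal D}\in\mathcal H$. The law of $c_{\mathcal D}$ is then the *true prior* $P_{\mathcal T}$.

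For $\rho\in[0,1]$ and a prior $P$ on $\mathcal H$, define the weights and the marginal likelihood
$$g_h(x,y):=\rho+(1-\rho)h(y|x),\qquad Z(S,P):=\mathbb E_{h\sim P}\prod_{j}g_h(x_j,y_j).$$
The base learner returns $Q(S,P)(dh)\propto P(dh)\prod_jg_h(x_j,y_j)$, or $P$ if $Z(S,P)=0$. This covers two standard settings:

- **Zero-one loss.** For deterministic hypotheses and $\rho=e^{-\beta/m}$, it is the Gibbs posterior at inverse temperature $\beta$.
- **Log-loss.** For $\rho=0$, it is the Bayesian posterior, which corresponds to $\beta=m$.

The *transfer error* and the *free energy* of a prior are
$$\mathcal L(P):=\mathbb E_{\mathcal D,S}\,\mathbb E_{h\sim Q(S,P)}\mathcal L(h,\mathcal D),\qquad F(P):=-\mathbb E\log Z(S,P).$$
For a distribution $\mathcal Q$ over priors, we write $\mathcal L(\mathcal Q)=\mathbb E_{P\sim\mathcal Q}\mathcal L(P)$. The transfer error under log-loss is at least $-\log(1-\mathcal L(P))$ by Jensen's inequality, so our lower bounds also apply to it.

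### 3.2 The PAC-Optimal Hyper-Posterior

Given a hyper-prior $\mathcal P$ and independent datasets $S_1,\dots,S_n$, the PACOH is
$$\mathcal Q^*(dP)=\frac{\mathcal P(dP)}{Z^{\mathrm{II}}}\prod_{i=1}^nZ(S_i,P)^\theta,\qquad\theta=\frac{\lambda}{n\beta+\lambda}.$$
The choices $(\lambda,\beta)=(n,m)$ and $(\sqrt n,\sqrt m)$ give $\theta=1/(m+1)$ and $\theta=1/(\sqrt{nm}+1)$. Both satisfy $\theta\le1/2$, and $\theta n\to\infty$ as $n\to\infty$. *Per-task learning* draws its prior from $\mathcal P$ and has error $\mathcal L(\mathcal P)$.

The hyper-prior enters our results through
$$F_n:=\inf_{\mathcal Q}\Big\{\mathbb E_{P\sim\mathcal Q}F(P)+\frac{D_{KL}(\mathcal Q\|\mathcal P)}{\theta n}\Big\},$$
which we assume finite. Taking $\mathcal Q$ to be a conditioned version of $\mathcal P$ shows that
$$\mathcal P\{P:F(P)\le f\}\ge\pi\quad\Longrightarrow\quad F_n\le f+\frac{\log(1/\pi)}{\theta n}.\tag{1}$$

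## 4. Lower Bounds for the PACOH

This section introduces our environments and bounds the transfer error from below. All proofs are in Appendix A.

### 4.1 Class-balanced attribute environments

Let $\mu$ be a distribution on $\mathcal X$. Let $c_1,\dots,c_N:\mathcal X\to\mathcal Y$ be pairwise independent under $\mu$, each with the same strictly positive law $\nu$. Task $\mathcal D_t$ draws a uniform label $y$ and then $x\sim\mu(\cdot\mid c_t(x)=y)$. The *attribute environment* chooses $t$ uniformly.

For example, take $\mu=\nu^N$ and $c_t(x)=x_t$. For rational $\nu$, functions of modular subset sums give $N$ attributes from $\lceil\log_2(N+1)\rceil$ coordinates, as in Section 6.

The input density of task $t$ relative to $\mu$ is $1/(q\nu_{c_t(x)})$. Hence $\kappa\le D_{KL}(\mathrm{Unif}\,\|\,\nu)$.

The *blank prior* $P_0$ is the point mass on the classifier $h\equiv1/q$. If only deterministic hypotheses are allowed, it is instead the uniform distribution on $\mathcal Y^{\mathcal X}$. On every noiseless dataset,
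$$Z(S,P_0)\ge Z_0:=\Big(\frac{1+(q-1)\rho}{q}\Big)^m.\tag{2}$$
In the first case this is an equality. In the second, an input that occurs $j$ times contributes the factor $(1+(q-1)\rho^j)/q$, and Jensen's inequality applies.

### 4.2 Lower bounds on the transfer error

Our first main result shows that matching the free energy of the blank prior forces chance-level error.

**Theorem 1.** *In an attribute environment, let $V=\sum_y1/\nu_y$ and $\zeta=\sqrt{V/(NZ_0)}$. For every hypothesis space, every hyper-prior, every $\rho\in[0,1]$, every $n$, and every $\theta\le1/2$,*
$$\mathbb E\,\mathcal L(\mathcal Q^*)\ \ge\ 1-\frac1q-7\zeta-4\Big(F_n-\log\frac1{Z_0}\Big)_+ .$$
*The same bound holds for $\mathcal L(P)$, for any single prior $P$, with $F(P)$ in place of $F_n$.*

By (1) and (2), the last term vanishes as $\theta n\to\infty$ whenever $P_0$ has positive hyper-prior mass. It also vanishes for softmax networks with the Gaussian priors and hyper-priors of Rothfuss et al. (2023), whatever the architecture. There, $F$ is continuous in the prior parameters and tends to $\log(1/Z_0)$ as all means and variances tend to zero.

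The tasks can nevertheless be easy for the true prior.

**Proposition 2.** *Let $\omega_y=\rho+(1-\rho)\nu_y$. From $k$ samples, the base learner with prior $P_{\mathcal T}$ has error at most*
$$\mathbb E\min\Big\{1,\ N\prod_{j\le k}\omega_{y_j}\Big\}\ \le\ \sqrt N\Big(\frac1q\sum_y\sqrt{\omega_y}\Big)^k .$$

A slight imbalance in $\nu$ leaves room for a value of $N$ at which both results are informative.

**Corollary 3 (Negative transfer).** *Let $q=2$, $\delta\in(0,1/2)$ and $s=(1-\rho)/(1+\rho)$. Let $\nu=(\frac12+b,\frac12-b)$ with $0<b\le\frac14$ and*
$$m\,s^2b^2\ \ge\ 4\log(9/\delta).$$
*Take $N=\lceil(33/\delta)^2/Z_0\rceil$. Let $\mathcal P$ put mass $1-\delta/2$ on $P_{\mathcal T}$ and mass $\delta/2$ on $P_0$. If $\theta\le1/2$ and $\theta n\ge(8/\delta)\log(2/\delta)$, then*
$$\mathcal L(\mathcal P)\le\delta\qquad\text{and}\qquad\mathbb E\,\mathcal L(\mathcal Q^*)\ge\tfrac12-\delta .$$

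Here $s=1$ for the log-loss and $s=\tanh(\beta/2m)$ for the zero-one loss. At $\beta=m$, an imbalance $b$ of order $m^{-1/2}$ therefore suffices for both losses.

No generalization bound is violated. The true prior typically leaves exactly one consistent attribute, so it predicts perfectly but pays a complexity of $\log N$. The blank prior learns essentially nothing and has the slightly smaller free energy $\log(1/Z_0)$ or less. The PACOH moves to the better bound, and the error rises although $\Delta\ge0$.

Tuning the temperature does not help. Since $Z_0\ge q^{-m}$, an environment with $N\gg Vq^m$ satisfies Theorem 1 with small $\zeta$ for all $\beta$ at once. Changing the form of the bound does not help either.

**Corollary 4 (Other objectives).** *Let $\mathcal H=\mathcal Y^{\mathcal X}$. Suppose that a prior $P$ and a base learner $S\mapsto Q_S$ are Pareto optimal, among all such pairs, for the expected empirical zero-one error and $\mathbb E\,D_{KL}(Q_S\|P)$. In an attribute environment, their transfer error is at least $1-1/q-7\sqrt{Vq^m/N}$.*

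This covers the unconstrained minimizers of any bound that, for infinitely many tasks, is strictly increasing in these two averages. Examples are the bound of Pentina and Lampert (2014) and the sample-centric bound of Zakerinia and Lampert (2025).

## 5. The PACOH vs. the Best Learner

We now ask whether anything other than input information can cause such a failure. In this section, the environment is arbitrary and may have noisy labels. Let
$$H_k:=H(y_1,\dots,y_k\mid x_1,\dots,x_k)$$
be the conditional entropy of $k$ labels when the task is unknown.

**Theorem 5.** *Let $0\le k<m$ and $\theta\le1/(m-k+1)$. Then*
$$-\log\big(1-(1-\rho)\,\mathbb E\,\mathcal L(\mathcal Q^*)\big)\ \le\ \frac{F_n-H_k+k\log(1+(q-1)\rho)}{m-k}.\tag{3}$$

The exponent $\theta=1/(m+1)$ qualifies for all $k$ simultaneously. For $k=0$, this is an oracle inequality of the usual kind. For $k>0$, the term $H_k$ removes the part of the free energy that every prior must pay. This permits a comparison with actual errors.

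**Corollary 6 (Comparison with any learner).** *Let $A$ be any learner with values in $\mathcal H$, possibly designed for $\mathcal T$, that has expected error $\varepsilon$ from $k<m$ samples. Let $\theta\le1/(m-k+1)$.*

*(i) Let $P_A$ be the law of the output of $A$, and let $\rho>0$. If $\mathcal P\{F\le F(P_A)\}\ge\pi$, the right side of (3) is at most*
$$\frac{1}{m-k}\Big(k\kappa+m\varepsilon\log\frac1\rho+kq\rho+\frac{\log(1/\pi)}{\theta n}\Big).$$

*(ii) Let the environment be noiseless, and let $\rho=0$. If $\mathcal P\{F\le F(P_{\mathcal T})\}\ge\pi$, the right side of (3) is at most*
$$\varepsilon\log\frac{eq}{\varepsilon}+\frac{1}{m-k}\Big(m\kappa+\frac{\log(1/\pi)}{\theta n}\Big).$$

Part (ii) shows that the scale $m^{-1/2}$ in Corollary 3 is optimal for the log-loss. If all input densities lie within a factor $1\pm o(m^{-1/2})$ of a common one, then $m\kappa\to0$. Given enough tasks, the error of the PACOH then vanishes whenever that of some learner with $m-1$ samples does. In Corollary 3, by contrast, the true prior already has error at most $\delta$ from $m-1$ samples.

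To find the exact threshold, we pass to infinitely many tasks. Let $\mathcal H=\mathcal Y^{\mathcal X}$ and $0<\rho<1$. There are finitely many datasets, and $\log Z(S,\cdot)$ is continuous on the simplex of priors. Its empirical average therefore converges uniformly to $-F$. If $\mathcal P$ has full support and $\theta n\to\infty$, the PACOH concentrates on the minimizers of $F$. We call these *limit priors*.

**Theorem 7 (Threshold).** *Fix $q\ge2$, $\kappa_0>0$ and $\alpha\in(0,1)$, and put*
$$k=\lfloor\alpha m\rfloor,\qquad\xi=\frac{\kappa_0\,\alpha}{1-\alpha}.$$
*Call a sequence of environments $(\mathcal T_m)$ admissible if each has $\kappa\le\kappa_0$ and some learners reach error $o(1)$ from $k$ samples as $m\to\infty$.*

*(a) For every admissible sequence, there are temperatures at which all limit priors satisfy*
$$\mathcal L(P)\le\min\{1-e^{-\xi},\ 1-1/q\}+o(1).$$

*(b) For every $r\in\{2,\dots,q\}$ and $0<w<\min\{1,\xi/\log r\}$, there is a noiseless admissible sequence in which all limit priors, uniformly over all temperatures, satisfy*
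$$\mathcal L(P)\ge w\,(1-1/r)-o(1).$$
*The learner that witnesses admissibility is the Bayesian posterior of the true prior.*

The supremum of the lower bounds in (b) equals the upper bound in (a) at $\xi=\log2,\dots,\log q$ and for all $\xi\ge\log q$. Their ratio is at most $2\log2<1.39$ for $\xi<\log 2$, and at most $r^2/(r^2-1)\le4/3$ between $\log r$ and $\log(r+1)$. In particular, the worst-case error of the tuned PACOH is at chance level exactly when $\xi\ge\log q$, that is, when the limiting ratio of sample sizes satisfies
$$\frac mk\le1+\frac{\kappa_0}{\log q}.$$
In binary classification, each bit of input information can thus cost another $k$ samples per task.

## 6. Case Study: Binary Classification

We evaluate one instance to show that the effect needs only a modest number of tasks.

**Data-generating process.** Inputs are strings of 117 decimal digits, and $\mu$ is uniform. We fix $N=5^{50}<2^{117}$ distinct non-empty sets of positions. Each attribute says whether the digits in one of these sets have a sum divisible by ten. The attributes are pairwise independent with $\nu=(0.9,0.1)$. Each task has $m=100$ class-balanced samples.

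**Model.** We use the log-loss with $\beta=m$ and $\lambda=n$. The hyper-prior gives mass $0.99$ to the true prior and $0.01$ to the point mass on $h\equiv1/2$.

**Comparison of the errors.** Appendix A.8 shows that $\mathbb E\,\mathcal Q^*(\{P_{\mathcal T}\})\le99\cdot0.0038^{2n/101}$. This gives the following proven bounds.

| Method | Expected transfer error |
|---|---|
| Per-task learning | $\le0.009$ |
| PACOH, $n=50$ | $\ge0.301$ |
| PACOH, $n=75$ | $\ge0.487$ |
| PACOH, $n=100$ | $\ge0.499$ |

## 7. Summary and Critical Discussion

The optimality of the PACOH's bound does not protect it from negative transfer. When inputs carry no information about the task, it reaches vanishing error with essentially as few samples as any learner. Otherwise, it can need $1+\kappa/\log q$ times as many samples merely to beat chance, and this factor is exact.

Several limits should be kept in mind. We analyze the exact PACOH for classification, and not its particle approximations. The transfer error concerns randomized predictions, so our lower bounds do not cover majority votes. Corollary 3 requires $\beta$ to exceed a large multiple of $\sqrt m$, although Theorem 1 holds at every temperature. Our environments contain exponentially many tasks. This is necessary for the log-loss, by Theorem 5 with $k=0$ and $F(P_{\mathcal T})\le\log N$. Finally, we have not determined the exact worst-case error between the points at which Theorem 7 is tight.

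The proof of Theorem 5 also suggests a remedy that keeps the closed form. One can replace $Z(S,P)$ by the conditional marginal likelihood $Z(S,P)/Z(S_{1:k},P)$, as advocated for model selection by Fong and Holmes (2020) and Lotfi et al. (2022). The same proof then gives (3) with numerator $F_n$ alone, computed from this ratio. A prior is no longer charged for the first $k$ samples.

## Appendix A. Proofs and Derivations

We use the change-of-measure inequality
$$-\log\mathbb E_Pe^{-f}\le\mathbb E_Qf+D_{KL}(Q\|P),\tag{4}$$
with equality exactly for $Q\propto Pe^{-f}$. We also use the convention $0\cdot\infty=0$. Both main theorems pass from one task to $n$ tasks through the following lemma, which adapts an argument of Zhang (2006).

**Lemma 8.** *Let $R(S)>0$ almost surely, and let $G$ be bounded below. Suppose that $\mathbb E\,(Z(S,P)/R(S))^\theta\le e^{-\theta G(P)}$ for every prior $P$. Then*
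$$\mathbb E\,\mathbb E_{P\sim\mathcal Q^*}G(P)\le F_n+\mathbb E\log R(S).$$

*Proof.* Define
$$M:=\mathbb E_{P\sim\mathcal P}\Big[e^{n\theta G(P)}\prod_i\Big(\frac{Z(S_i,P)}{R(S_i)}\Big)^\theta\Big]=\frac{Z^{\mathrm{II}}\ \mathbb E_{\mathcal Q^*}e^{n\theta G}}{\prod_iR(S_i)^\theta}.$$
For each fixed $P$, the $n$ factors are independent, so $\mathbb EM\le1$. Two applications of Jensen's inequality give
$$0\ge\mathbb E\log M\ge n\theta\,\mathbb E\,\mathbb E_{\mathcal Q^*}G+\mathbb E\log Z^{\mathrm{II}}-n\theta\,\mathbb E\log R.$$
Finally, (4) with an arbitrary fixed $\mathcal Q$ yields $-\mathbb E\log Z^{\mathrm{II}}\le n\theta F_n$. $\square$

### A.1 Proof of Theorem 1

We may assume $\zeta\le1/7$, since the claim is otherwise trivial.

**Step 1 (A hypothesis is useful on few tasks).** Let $e_{t,y}=\mathbf 1\{c_t=y\}/\nu_y-1$. For fixed $y$, these functions are orthogonal in $L^2(\mu)$ and have squared norm at most $1/\nu_y$. Put
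$$a_{t,y}(h)=\mathbb E_\mu[h(y|x)\,e_{t,y}(x)],\qquad a_t(h)=\sum_ya_{t,y}(h).$$
By the definition of $\mathcal D_t$,
$$1-\mathcal L(h,\mathcal D_t)=\frac1q\sum_y\mathbb E_\mu[h(y|x)(1+e_{t,y}(x))]=\frac{1+a_t(h)}q .$$
In particular, $|a_t|\le q-1$. Bessel's inequality and $h^2\le h$ give $\sum_ta_{t,y}^2\le\mathbb E_\mu h(y|x)/\nu_y$. The triangle and Cauchy–Schwarz inequalities then give
$$\Big(\sum_ta_t(h)^2\Big)^{1/2}\le\sum_y\sqrt{\frac{\mathbb E_\mu h(y|x)}{\nu_y}}\le\sqrt V.\tag{5}$$

**Step 2 (No prior has much more evidence than the blank one).** Fix $P$ and write $W=Z(S,P)/Z_0$. Let $s=(1-\rho)/(1+(q-1)\rho)\in[0,1]$, so that $(1+s(q-1))^m=1/Z_0$. The samples are independent given the task, and hence
$$\mathbb EW=\mathbb E_t\,\mathbb E_{h\sim P}(1+s\,a_t(h))^m .$$
For $|a|\le q-1$ and $j\ge2$, we have $|a|^j\le a^2(q-1)^j$. The binomial theorem therefore gives
$$(1+sa)^m\le1+ms|a|+a^2/Z_0 .$$
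Moreover, $1/Z_0\ge(1+s)^m\ge2^{ms}$, and $v\le1.07\cdot2^{v/2}$ for all $v\ge0$. Thus $ms\le1.07/\sqrt{Z_0}$. By (5), $\mathbb E_ta_t^2\le V/N$, so
$$\mathbb EW\le1+1.07\,\zeta+\zeta^2\le1+\tfrac32\zeta .\tag{6}$$

**Step 3 (Accuracy requires small evidence).** Since $g_h\le1$, the posterior $Q=Q(S,P)$ has density at most $1/Z(S,P)$ relative to $P$. Hence
$$\mathbb E_Q\,a_t\le\sqrt{\mathbb E_Q\,a_t^2}\le\sqrt{\frac{\mathbb E_P\,a_t^2}{Z(S,P)}}.\tag{7}$$
Let $u(P)=\Pr(W<1/4)$. On this event, we bound the accuracy by one. Off this event, we use (7) with $Z(S,P)\ge Z_0/4$. With (5) and $q\ge2$, we obtain
$$1-\mathcal L(P)\le\frac1q+\frac2q\,\mathbb E_t\sqrt{\frac{\mathbb E_P\,a_t^2}{Z_0}}+u(P)\le\frac1q+\zeta+u(P).\tag{8}$$

**Step 4 (The PACOH avoids small evidence).** The ratio $(W^\theta-1)/\theta$ is non-decreasing in $\theta$. For $\theta\le1/2$, it follows that
$$W^\theta\le1+2\theta(\sqrt W-1)=1+\theta\big[(W-1)-(\sqrt W-1)^2\big].$$
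We have $(\sqrt W-1)^2\ge\frac14$ when $W<\frac14$. Together with (6), this gives
$$\mathbb EW^\theta\le\exp\Big(-\theta\Big[\frac{u(P)}4-\frac32\zeta\Big]\Big).$$
Lemma 8 with $R=Z_0$ now yields $\mathbb E\,\mathbb E_{\mathcal Q^*}u\le6\zeta+4(F_n+\log Z_0)$. Inserting this into (8) proves the theorem. For a single prior, take $\mathcal P$ to be the point mass on it. $\square$

### A.2 Proof of Proposition 2

On task $t$, the attribute $c_t$ has weight $\prod_jg_{c_t}(x_j,y_j)=1$ and error zero. The other attributes have total weight
$$\Sigma=\sum_{t'\ne t}\prod_{j\le k}g_{c_{t'}}(x_j,y_j).$$
The posterior error is therefore at most $\min\{1,\Sigma\}$.

Given $t$ and the labels, the inputs are independent. By pairwise independence of the attributes, $c_{t'}(x_j)=y_j$ has conditional probability $\nu_{y_j}$. Thus
$$\mathbb E[\Sigma\mid t,y_{1:k}]\le N\prod_{j\le k}\omega_{y_j}.\tag{9}$$
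The first bound follows because $\min\{1,v\}$ is concave. The second follows from $\min\{1,v\}\le\sqrt v$, as the labels are independent and uniform. $\square$

### A.3 Proof of Corollary 3

We have $V=4/(1-4b^2)\le16/3$ and $(33/\delta)^2\le NZ_0\le(34/\delta)^2$. Hence $7\zeta\le\delta/2$. By (1) and (2), the last term in Theorem 1 is at most $4\log(2/\delta)/(\theta n)\le\delta/2$. This proves the lower bound.

For the upper bound, note that $\omega_y=\frac{1+\rho}2(1\pm2sb)$, and that $\frac12(\sqrt{1+v}+\sqrt{1-v})\le1-v^2/8$ for $|v|\le1$. Proposition 2 gives
$$\mathcal L(P_{\mathcal T})\le\sqrt{NZ_0}\ e^{-ms^2b^2/2}\le\frac{34}{\delta}\cdot\frac{\delta^2}{81}\le\frac\delta2 .$$
The blank prior contributes at most $\delta/2$ to $\mathcal L(\mathcal P)$. Since $\omega_y\ge1/4$, using $m-1$ samples at most doubles the bound on the error of $P_{\mathcal T}$. $\square$

### A.4 Proof of Corollary 4

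The empirical error is linear in $Q_S$, and the KL divergence is jointly convex. The set of attainable pairs of averages, enlarged by all coordinatewise larger pairs, is therefore convex. A Pareto optimal pair thus minimizes a non-zero, non-negative linear combination of the two averages.

If the coefficient of the KL term is positive, (4) shows that $Q_S$ is almost surely a Gibbs posterior for some $\beta\in[0,\infty)$. It also shows that $P$ minimizes $F$ for $\rho=e^{-\beta/m}$.

If that coefficient is zero, the empirical error is zero, and by Pareto optimality the KL term is minimal under this constraint. Then $Q_S$ is $P$ conditioned on consistency with $S$, and $P$ minimizes $F$ for $\rho=0$.

In both cases, $F(P)\le F(P_0)\le\log(1/Z_0)$ and $Z_0\ge q^{-m}$. Theorem 1 gives the claim. $\square$

### A.5 Proof of Theorem 5

Fix $P$ and write $\ell=m-k$. Define
$$\phi_h=\mathbb E_{\mathcal D}\,g_h=1-(1-\rho)\mathcal L(h,\mathcal D),\qquad\phi_S=\mathbb E_{h\sim Q(S,P)}\phi_h .$$
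Then $\mathbb E\phi_S=1-(1-\rho)\mathcal L(P)$.

**Step 1 (The last $\ell$ samples).** Jensen's inequality under the posterior gives
$$Z(S,P)\,\phi_S^{-\ell}\le\mathbb E_{h\sim P}\Big[\phi_h^{-\ell}\prod_{j\le m}g_h(x_j,y_j)\Big].$$
Hypotheses with $\phi_h=0$ almost surely contribute nothing. Given $\mathcal D$, each of the last $\ell$ factors has mean $\phi_h$. Therefore
$$\mathbb E\big[Z(S,P)\,\phi_S^{-\ell}\ \big|\ \mathcal D,S_{1:k}\big]\le Z(S_{1:k},P).$$

**Step 2 (The first $k$ samples).** The right side no longer depends on $\mathcal D$. Let $p(y_{1:k}|x_{1:k})$ be the conditional law of the labels with the task averaged out, and set
$$R(S)=(1+(q-1)\rho)^k\,p(y_{1:k}|x_{1:k}).$$
For fixed inputs, the sum of $Z(S_{1:k},P)$ over all label sequences is $(1+(q-1)\rho)^k$. Hence $\mathbb E[Z(S_{1:k},P)/R]\le1$, and Step 1 gives
$$\mathbb E\big[Z(S,P)\,\phi_S^{-\ell}/R\big]\le1 .$$

**Step 3 (Passing to $n$ tasks).** By Hölder's inequality,
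$$\mathbb E\Big(\frac ZR\Big)^{\frac1{\ell+1}}=\mathbb E\Big[\Big(\frac{Z\phi_S^{-\ell}}R\Big)^{\frac1{\ell+1}}\phi_S^{\frac\ell{\ell+1}}\Big]\le(\mathbb E\phi_S)^{\frac\ell{\ell+1}} .$$
For $\theta\le1/(\ell+1)$, Jensen's inequality then gives $\mathbb E(Z/R)^\theta\le(\mathbb E\phi_S)^{\theta\ell}$. Lemma 8 applies with
$$G(P)=-\ell\log\big(1-(1-\rho)\mathcal L(P)\big),\qquad\mathbb E\log R=k\log(1+(q-1)\rho)-H_k .$$
Since $G$ is convex in $\mathcal L(P)$, inequality (3) follows. $\square$

### A.6 Proof of Corollary 6

The inputs are independent given the task, so $I(\mathcal D;x_{1:j})\le j\kappa$. By the chain rule,
$$I(\mathcal D;S_{1:j})\le j\kappa+H_j .\tag{10}$$

(i) Let $Q_{\mathcal D}$ be the law of the output of $A$ on $k$ fresh samples from $\mathcal D$. By data processing, $\mathbb E\,D_{KL}(Q_{\mathcal D}\|P_A)\le I(\mathcal D;S_{1:k})$. Concavity of the logarithm gives $-\log g_h(x,y)\le(1-h(y|x))\log(1/\rho)$. Applying (4) with $Q_{\mathcal D}$ and then (10), we obtain
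$$F(P_A)\le H_k+k\kappa+m\varepsilon\log(1/\rho).\tag{11}$$
The claim follows from (1) and $\log(1+(q-1)\rho)\le q\rho$.

(ii) Apply (4) with the conditional law of $c_{\mathcal D}$ given $S$. This law is supported on hypotheses consistent with $S$, so
$$F(P_{\mathcal T})\le I(c_{\mathcal D};S)\le m\kappa+H_m .$$
Conditioning reduces entropy, and the samples are exchangeable. Together with Fano's inequality for the learner $A$, this gives
$$H_m-H_k\le(m-k)\,H(y_{k+1}\mid S_{1:k},x_{k+1})\le(m-k)\,\varepsilon\log(eq/\varepsilon).$$
The claim again follows from (1). $\square$

### A.7 Proof of Theorem 7

**Step 1 (Upper bound).** Let $\varepsilon_m\to0$ be the errors of the given learners. By sampling labels, we may assume that their outputs lie in $\mathcal Y^{\mathcal X}$. Choose $\rho=\max\{\varepsilon_m,1/m\}$, so that $\rho\to0$ and $\varepsilon_m\log(1/\rho)\to0$.

Apply Theorem 5 with $\mathcal P$ concentrated on a limit prior $P$. Since $F(P)\le F(P_A)$, inequality (11) gives
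$$-\log\big(1-(1-\rho)\mathcal L(P)\big)\le\xi+o(1).$$

The uniform prior $U$ on $\mathcal Y^{\mathcal X}$ satisfies $Z(S,U)\ge q^{-m}\prod_jg_h(x_j,y_j)$ for every $h$. Drawing $h$ from $Q_{\mathcal D}$ shows that $F(P)\le F(U)\le m\log q+o(m)$. Theorem 5 with $k=0$ then gives $\mathcal L(P)\le1-1/q+o(1)$.

**Step 2 (Construction).** Choose a strictly positive $\nu$ on $\{1,\dots,r\}$ with $D_{KL}(\mathrm{Unif}\,\|\,\nu)=\kappa_0/w$. Take $N=mr^m$ attributes with this law. With probability $w$, the task is drawn from the attribute environment on these $r$ classes. Otherwise, it has inputs from $\mu$ and the constant label $1$. Writing $\mathcal D_x$ for the input distribution of a task,
$$\kappa\le\mathbb E\,D_{KL}(\mathcal D_x\|\mu)=\kappa_0 .$$

**Step 3 (The true prior succeeds).** Consider the Bayesian posterior of $P_{\mathcal T}$ after $k$ samples. On an attribute task, the law of large numbers gives, in probability,
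$$\frac1m\log\Big(N\prod_{j\le k}\nu_{y_j}\Big)\ \longrightarrow\ \log r-\alpha\Big(\log r+\frac{\kappa_0}w\Big).$$
The limit is negative because $w<\xi/\log r$. By (9) with $\rho=0$, the probability that a wrong attribute is consistent tends to zero. The constant classifier is consistent with probability $r^{-k}$.

On the constant task, the correct classifier has prior mass $1-w>0$. The consistent attributes have expected prior mass $w\nu_1^k\to0$. The error thus vanishes on both kinds of task, and the sequence is admissible.

**Step 4 (Limit priors fail).** Fix any $\rho\in(0,1)$ and a limit prior $P$. Let $U_r$ be uniform on $\{1,\dots,r\}^{\mathcal X}$, so that $Z(S,U_r)\ge r^{-m}$. The derivative of $F((1-\gamma)P+\gamma U_r)$ at $\gamma=0$ is non-negative. This means that $\mathbb E[Z(S,U_r)/Z(S,P)]\le1$, and hence
$$\mathbb E\big[1/Z(S,P)\ \big|\ \text{attribute task}\big]\le r^m/w .$$

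Repeat Step 1 of Appendix A.1 with all sums restricted to $y\le r$. The accuracy on task $t$ is then at most $(1+a_t)/r$, and (5) still holds. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbb E_Q\,a_t\ \big|\ \text{attribute task}\big]\le\sqrt{\frac VN\cdot\frac{r^m}w}=\sqrt{\frac V{mw}} .$$
Attribute tasks have probability $w$. Therefore
$$\mathcal L(P)\ge w\Big(1-\frac1r-\sqrt{\frac V{mw}}\Big),$$
where $V$ depends on neither $m$ nor $\rho$. $\square$

### A.8 Derivation of the values in Section 6

Here $\frac12(\sqrt{0.9}+\sqrt{0.1})=\sqrt{0.4}$. By (9) and Jensen's inequality,
$$\mathbb E\sqrt\Sigma\le5^{25}\cdot0.4^{50}=0.8^{25}.$$
Hence $\mathcal L(\mathcal P)\le0.99\cdot0.8^{25}+0.005<0.009$.

For the true prior, $W=(1+\Sigma)/(NZ_0)$ with $NZ_0=0.8^{-50}$. Thus
$$\mathbb E\sqrt W\le0.8^{25}(1+0.8^{25})<0.0038 .$$
The blank prior has $W=1$, so $\mathcal Q^*(\{P_{\mathcal T}\})\le99\prod_iW_i^\theta$. Since $\mathbb EW^\theta\le(\mathbb E\sqrt W)^{2\theta}$ and $\theta=1/101$, its expectation is at most $99\cdot0.0038^{2n/101}$. The remaining mass lies on the blank prior, whose error is exactly $1/2$. $\square$
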